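# Distributed Near-Global Maximization of Algebraic Connectivity in Robotic Networks with a Doubling–Poincaré Backbone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one planning step in which $N$ robots choose displacements that maximize the algebraic connectivity of their network. The link weights are not linearized, so the problem is non-convex. We assume that the robots preserve a spanning backbone with volume doubling and a Poincaré inequality, that they interact over boundedly many backbone hops, and that their constraints start with a margin. We give a non-iterative distributed algorithm that returns a feasible solution within a factor $1-\varepsilon$ of the *global* optimum. After a polynomial-time off-line phase that depends only on the backbone, it uses one upward and one downward communication sweep. For fixed $\varepsilon$, each robot computes and transmits $N^{o(1)}$ numbers. The same guarantee holds for selecting short-range links under a budget. Without doubling and the Poincaré inequality, no fixed approximation ratio is achievable for robots in three dimensions unless P = NP.

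## 1 Introduction

The speed at which a robotic network reaches agreement is governed by its algebraic connectivity $\lambda_2$ [16]. Kim and Mesbahi [10] proposed to increase $\lambda_2$ by moving the robots. Since link weights depend nonlinearly on positions, they replaced the problem by a sequence of linearized Semi-Definite Programs (SDP). An iterative distributed method was given in [7].

Our starting point is the work of Simonetto, Keviczky and Babuška [17]. In their scheme each robot solves an SDP on a neighborhood whose bordering agents stand still, and the local solutions are merged once. Their simulations suggest that the effort per robot need not grow with the team. They also point out that the linearized schemes, centralized or distributed, may end in local optima. This leaves a basic question open. *Can a non-iterative scheme with little effort per robot come provably close to the true optimum?*

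To our knowledge, no such guarantee was available even for centralized algorithms. Learned controllers [15] imitate the SDP heuristic. The discrete counterpart, adding links under a budget [8], is NP-hard [14], and its exact solvers [9, 18] have no polynomial time bound. The algorithm of [12] attains a value of order $(\lambda_2^*)^2$ at bounded degree, where $\lambda_2^*$ is the optimum. That of [13] attains $(1-\varepsilon)\lambda_2^*$, but needs a budget of order $N/(\varepsilon^4\lambda_2^*)$. Both bounds degenerate in large geometric networks, where $\lambda_2^*$ is small. The recent algorithm of [23] works on every graph, but it enlarges the budget and may join arbitrarily distant nodes.

Our first contribution is a structural result (Theorem 2). In a random hierarchy of clusters, every flow is close in expectation to one described by boundedly many coefficients per cluster. The error does not accumulate over the levels.

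Our second contribution is a distributed solution (Algorithm 1). Under Assumptions 1–3 below, and after an off-line phase:

- *(i)* its output satisfies all constraints exactly;
- *(ii)* its true algebraic connectivity is at least $1-\varepsilon$ times the global optimum;
- *(iii)* it consists of two sweeps, whose duration is proportional to the diameter;
- *(iv)* for fixed $\varepsilon$, the effort of every robot is $N^{o(1)}$.

Finally, we show that unless P = NP, the geometric assumption cannot simply be dropped and the dependence on $1/\varepsilon$ cannot be polynomial (Theorem 6).

Several ingredients are borrowed. Holding the bordering agents still comes from [17]. Dynamic programming over random hierarchies is due to Arora [1] and, in doubling metrics, Talwar [20]. Dynamic programming for resistance design on series-parallel graphs appears in [4]. Lemma 2 is the compactness argument of Colding and Minicozzi [5] and Kleiner [11], which is also used in numerical analysis [2, 3].

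Section 2 states the problem and the main result. Section 3 reformulates it in terms of flows, and Section 4 compresses these flows. Sections 5–7 present the algorithm, its properties and its communication load. Section 8 treats hardness, and Section 9 lists open issues.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $L^\dagger$ for the pseudo-inverse. A number $K\ge2$ is fixed. The positive constants $C,c$ depend only on $K$ and may change from line to line.

The *backbone* is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N\ge16$ agents, with hop distance $d$, diameter $D$ and unweighted Laplacian $L_0$. Let $\mathcal N(v,r)=\{u:d(u,v)\le r\}$, and let $\mathcal E(A)$ be the set of backbone links inside $A\subseteq\mathcal V$.

**Assumption 1** *(Doubling and Poincaré inequality).* For all $v$, all real $r>0$ and all $f\in\mathbb R^{\mathcal V}$,
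$$|\mathcal N(v,2r)|\le K|\mathcal N(v,r)|,\qquad \sum_{u\in\mathcal N(v,r)}(f_u-\bar f)^2\le Kr^2\sum_{uu'\in\mathcal E(\mathcal N(v,Kr))}(f_u-f_{u'})^2,$$
where $\bar f$ is the mean of $f$ on $\mathcal N(v,r)$.

Lattice boxes of any aspect ratio, including lines, strips and slabs, satisfy this assumption. Among graphs of bounded degree it is preserved by rough isometries [6], so no lattice structure is required. We use two standard consequences of doubling: degrees are at most $K$, and a $t$-separated subset of a ball of radius $r$ has at most $(2+r/t)^C$ points.

Agent $v$ selects an action $x_v\in\mathcal U_v$ at cost $c_v(x_v)\ge0$. The rest action $0\in\mathcal U_v$ costs nothing. The interacting pairs form a set $\mathcal E^+\supseteq\mathcal E$. Each pair $uv\in\mathcal E^+$ has a weight $w_{uv}(x_u,x_v)\in[0,K]$ and a set of allowed values of $(x_u,x_v)$ containing $(0,0)$. With $L(x)$ the weighted Laplacian and $\beta\ge0$ a budget, the problem is
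$$\lambda_2^*=\sup_x\ \lambda_2(L(x))\quad\text{s.t.}\quad (x_u,x_v)\text{ allowed for all }uv\in\mathcal E^+,\quad \sum_v c_v(x_v)\le\beta. \tag{1}$$

**Assumption 2** *(The backbone is preserved).* Interacting agents are at most $K$ hops apart. For $uv\in\mathcal E$, every allowed pair of actions gives $w_{uv}\ge1/K$.

Links outside the backbone may appear and disappear.

**Assumption 3** *(Agents can be stopped).* For every $\delta\in(0,1/2)$ we are given sets $\mathcal U_v^\delta\subseteq\mathcal U_v$, containing $0$ and of size at most $\delta^{-K}$, with the following property. For every feasible $y$ and every $S\subseteq\mathcal V$ there is a feasible $x\in\prod_v\mathcal U^\delta_v$ such that $x=0$ on $S$, and $w_{uv}(x)\ge w_{uv}(y)-\delta$ whenever $u$ and $v$ are both more than $\delta^{-K}$ hops from $S$.

For example, suppose unit-weight links spanning at most $K$ hops may be added to $\mathcal G$ under a budget. Assign each candidate link to one endpoint, and let $x_v$ be the set of links bought by $v$. Cancelling the purchases in $S$ verifies Assumption 3, with a larger $K$.

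For robots, let $p_v\in\mathbb R^3$ be the current positions, and put $p_{uv}=p_u-p_v$ and $x_{uv}=x_u-x_v$. Let $\mathcal U_v\ni0$ be a compact convex set of displacements of length at most $s$. The displacement polytopes generated by the LTI dynamics, bounded inputs and terminal sets of [17] are of this form. There is no budget, and
$$w_{uv}=f_w(\|p_{uv}+x_{uv}\|^2).$$
Here $f_w$ is Lipschitz with values in $[0,1]$, is at least $a>0$ on $[0,\rho_b]$, and vanishes beyond $\rho_2$, where $0<\rho_1<\rho_b<\rho_2$. Backbone links must satisfy $\|p_{uv}+x_{uv}\|^2\le\rho_b$. On $\mathcal E^+$ we impose either exact separation or the more conservative linear constraint of [17]:
$$\text{(a) }\ \|p_{uv}+x_{uv}\|^2\ge\rho_1,\qquad\qquad\text{(b) }\ \|p_{uv}\|^2+2p_{uv}^\top x_{uv}\ge\rho_1 .$$

**Proposition 1.** *Let $\mathcal E^+$ consist of the pairs that can come within distance $\sqrt{\rho_2}$, and suppose they are at most $K$ hops apart. Suppose that at $x=0$ the pair constraints have slack at least $\sigma>0$, and that constraint (a), if used, has slack at least $\sigma+4s^2$. Then Assumptions 2 and 3 hold, with a constant independent of $N$.*

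The proof is in Appendix A.

Agents communicate in synchronous rounds along the backbone. We count operations on real numbers. Evaluating a weight, constraint or cost takes one operation, and symmetric eigendecomposition is treated as a polynomial-time primitive.

**Theorem 1** *(Main result).* *Let $\mathcal G$ satisfy Assumption 1, let $\varepsilon\in(0,1/2)$, and put*
$$\Gamma=\exp\big(\varepsilon^{-C}(\log\log N)^2\big).$$
*A randomized off-line procedure, which sees only $\mathcal G$, $K$ and $\varepsilon$, runs in expected time $N^C\Gamma$ and stores at most $\Gamma$ numbers at each agent. Afterwards, for every problem (1) on $\mathcal G$ satisfying Assumptions 2 and 3, the deterministic Algorithm 1 returns a feasible $x$ with*
$$\lambda_2(L(x))\ge(1-\varepsilon)\lambda_2^*.$$
*It takes $O(D)$ rounds. Over the whole run, each agent performs at most $\Gamma$ operations and transmits at most $\Gamma$ numbers.*

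## 3 Reformulation in Terms of Flows

Route each interacting pair along a fixed shortest backbone path. These paths have bounded length and congestion, so for feasible $x$,
$$K^{-1}L_0\preceq L(x)\preceq CL_0. \tag{2}$$
Let $\alpha=c\varepsilon$ with $c$ sufficiently small, and let $\lambda=\lambda_2(L_0)$. Let $\phi_1,\dots,\phi_k$ be an orthonormal eigenbasis for the eigenvalues of $L_0$ in $(0,\lambda/\alpha]$. Define
$$b=\sqrt\lambda\,[\phi_1,\dots,\phi_k],\qquad R(x)=b^\top L(x)^\dagger b\in\mathbb R^{k\times k}.$$

**Lemma 1.** *We have $k\le\alpha^{-C}$. For feasible $x$, the ratio $\lambda/\lambda_2(L(x))$ lies in $[1/C,K]$, and*
$$\|R(x)\|\le\frac{\lambda}{\lambda_2(L(x))}\le\|R(x)\|+K\alpha. \tag{3}$$

*Proof.* Take $u,v$ at distance $D$. The balls of radius $D/4$ around them each contain at least $N/K^2$ agents, so the test function $d(u,\cdot)$ gives $\lambda\le C/D^2$.

Cover $\mathcal V$ by at most $\alpha^{-C}$ balls of radius $t=c\sqrt\alpha D$ with $t$-separated centers. Their $K$-fold enlargements have bounded overlap. If $f\ne0$ has zero mean on every ball, then
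$$\|f\|^2\le Ct^2f^\top L_0f<(\alpha/\lambda)f^\top L_0f.$$
The min–max principle now bounds $k$.

The range of the ratio follows from (2). For (3), split $\lambda L(x)^\dagger$ into blocks along the span of the $\phi_i$ and its complement in $\mathbf 1^\perp$. The first diagonal block is $R(x)$, and the second has norm at most $K\alpha$ by (2). The norm of a positive semidefinite matrix is at least that of each diagonal block and at most their sum. □

Orient the backbone links. A *flow* is a vector $j\in\mathbb R^{\mathcal E}$. Its net outflow is $\operatorname{div}j\in\mathbb R^{\mathcal V}$, and $\nabla$ denotes the adjoint of $\operatorname{div}$. By Thomson's principle, for a weighted Laplacian $L$ and $g$ in its range, $g^\top L^\dagger g$ is the least energy $\sum_e j_e^2/w_e$ of a flow with divergence $g$ on the weighted graph.

It therefore suffices to find an action together with $k$ flows of low energy whose divergences are the columns of $b$. We store $k$ flows as the columns of a matrix. One such matrix is $J^0=\nabla L_0^\dagger b$.

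The remaining parameters are
$$\delta=\alpha^2/k,\qquad\theta=\delta^2,\qquad r_\ell=2^\ell\delta^{-K-3},\qquad h=\min\{\ell\ge0:r_\ell\ge D\}.$$
If $h=0$, then $N\le\varepsilon^{-C}$, and one agent can search $\prod_v\mathcal U_v^\delta$ exhaustively. For any feasible $y$, Assumption 3 with $S=\emptyset$ provides an $x$ in this set with $L(y)\preceq(1+C\delta)L(x)$, which proves Theorem 1 in this case. From now on $h\ge1$, so $N>r_0$, and we put $\eta=\delta/h$.

## 4 Low-Dimensional Interfaces

The currents across the boundary of a large cluster have polynomially many components, and they depend on the unknown optimum. This section replaces them by a few coefficients.

Write $j|_A$ for the restriction of $j$ to $\mathcal E(A)$. Let $Z_A$ be the space of *circulations* (divergence-free flows) supported in $\mathcal E(A)$. A flow on $\mathcal E(A)$ is *harmonic in $A$* if it is a gradient there and has zero divergence at every vertex whose neighbors all lie in $A$.

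Harmonicity is inherited by subsets. Moreover, a circulation on $\mathcal G$ that is orthogonal to $Z_A$ restricts to a harmonic flow in $A$.

**Lemma 2.** *For $\tau\in(0,1/2]$, the flows harmonic in $\mathcal N(v,8r)$ have a subspace of codimension at most $\tau^{-C}$ on which $\|j|_{\mathcal N(v,r)}\|\le\tau\|j\|$.*

*Proof.* We may assume $r\ge1$. Cover $\mathcal N(v,3r)$ by at most $\tau^{-C}$ balls of radius $t=c\tau r$ with $t$-separated centers. Consider the harmonic flows $j=\nabla f$ for which $f$ has zero mean on all these balls. Assumption 1 gives
$$\sum_{u\in\mathcal N(v,3r)}f_u^2\le Ct^2\|j\|^2.$$
Let $\chi$ be $1/r$-Lipschitz, equal to one on $\mathcal N(v,r)$ and zero outside $\mathcal N(v,2r)$. Since $L_0f=0$ on the support of $\chi$,
$$\|j|_{\mathcal N(v,r)}\|^2\le\|\nabla(\chi f)\|^2=\sum_{uu'\in\mathcal E}f_uf_{u'}(\chi_u-\chi_{u'})^2\le C\frac{t^2}{r^2}\|j\|^2 .\qquad□$$

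### 4.1 A random hierarchy

We build nested partitions $\mathcal P_0,\dots,\mathcal P_h$, starting from $\mathcal P_h=\{\mathcal V\}$. For $\ell<h$, fix an ordered maximal $(r_\ell/4)$-separated set of centers, and draw a radius uniformly from $[r_\ell/4,r_\ell/2]$. Assign each agent to the first center within that radius. Intersecting the resulting cells with $\mathcal P_{\ell+1}$ gives $\mathcal P_\ell$.

The clusters form a tree, in which equal sets at different levels count as different nodes. A cluster of level $\ell$ has diameter at most $r_\ell$ in $\mathcal G$. By doubling it has at most $C_0=C_0(K)$ children. Furthermore,
$$\Pr\big[\mathcal N(v,t)\text{ is not inside one cluster of }\mathcal P_\ell\big]\le Ct/r_\ell. \tag{4}$$
Indeed, for $t\le r_\ell$, the cells of level $i\ge\ell$ split this ball only if their radius is within $t$ of the distance from $v$ to one of at most $C$ centers. This has probability at most $Ct/r_i$, and we sum over $i$.

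For a cluster $A$ of positive level, let $H_A$ be the orthogonal complement in $Z_A$ of the spaces $Z_B$ of its children. Flows in $H_A$ are harmonic in each child, and we have the orthogonal decomposition
$$\mathbb R^{\mathcal E}=\operatorname{range}\nabla\ \oplus\bigoplus_{A\text{ of positive level}}H_A\ \oplus\bigoplus_{B\in\mathcal P_0}Z_B. \tag{5}$$

**Theorem 2** *(Boundedly many coefficients per cluster).* *There are orthogonal splittings $H_A=W_A\oplus H_A'$, computable from the hierarchy, with $\dim W_A\le\theta^{-C}$, such that the orthogonal projection $Q$ onto $\bigoplus_AH'_A$ satisfies*
$$\mathbb E\,Q\preceq C\sqrt\theta\,I=C\delta I.$$

*Proof.* Let $A$ have level $\ell\ge1$. Call a link *deep in $A$* if the ball of radius $\theta r_\ell$ around its tail lies in one child of $A$.

Choose a maximal $(\theta r_\ell/16)$-separated set of such tails. It has at most $\theta^{-C}$ points. Since $\theta r_0\ge16$, the balls of radius $\theta r_\ell/8$ around these points contain all deep links. The balls of radius $\theta r_\ell$ lie in children and have bounded overlap.

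Apply Lemma 2 with $\tau=c\sqrt\theta$ in each of these balls. This yields a subspace $H_A'\subseteq H_A$ of codimension at most $\theta^{-C}$, whose members carry at most a fraction $\theta$ of their squared norm on deep links.

Let $Q_\ell$ project onto $\bigoplus_{A\in\mathcal P_\ell}H'_A$, so that $Q=\sum_\ell Q_\ell$. Put $T_\ell=\mathbb E\,Q_\ell$.

*Step 1: one level.* Let $P$ be the coordinate projection onto the deep links of level $\ell$. Then $\|Q_\ell P\|=\|PQ_\ell\|\le\sqrt\theta$, so
$$\|Q_\ell j\|^2\le2\theta\|j\|^2+2\|(I-P)j\|^2.$$
By (4), each link fails to be deep with probability at most $C\theta$. Hence $\|T_\ell\|\le C\theta$.

*Step 2: two levels.* Let $i<\ell$, and let $\tilde Q_i$ come from an independent copy of the hierarchy. Then $T_\ell T_i=\mathbb E[Q_\ell\tilde Q_i]$. Write $\tilde Q_ij=\sum_Az_A$, where $z_A\in Z_A$ and $A$ runs over the level-$i$ clusters of the copy. The $z_A$ have disjoint supports.

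If $A$ lies inside one cluster of $\mathcal P_{\ell-1}$, then $Q_\ell z_A=0$. Conditionally on the copy, (4) shows that this inclusion fails with probability at most $C2^{i-\ell}$. Therefore
$$\|T_\ell T_ij\|^2\le\mathbb E\|Q_\ell\tilde Q_ij\|^2\le C2^{i-\ell}\|j\|^2 .$$

*Step 3: all levels.* The Cotlar–Stein lemma [19, Ch. VII, §2] states that symmetric matrices with $\|T_\ell T_i\|\le\gamma(\ell-i)^2$ satisfy $\|\sum_\ell T_\ell\|\le\sum_{m\in\mathbb Z}\gamma(m)$. By Steps 1 and 2 we may take
$$\gamma(m)=C\min\{\theta,2^{-|m|/4}\}\le C\sqrt\theta\,2^{-|m|/8}.$$
Summing over $m$ proves the claim. □

Step 1 alone would give the error $h\theta$, which grows with $N$. Step 2 removes the factor $h$.

### 4.2 Summarizing distant ancestors

A cluster is still influenced by the coefficients of all its ancestors. We now compress this information.

Let $q$ be the least multiple of $6$ with $2^{-q/2}\le\eta$. Give each cluster $B$ a leader $v_B\in B$. A cluster $B$ of level $\ell<h-q$ is *frozen* if $\mathcal N(v_B,2^{q/2}r_\ell)$ is not contained in its ancestor of level $\ell+q$. A cluster is *active* if neither it nor any ancestor is frozen. Active clusters of level zero are called *leaves*.

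Given $z_A\in W_A^k$ for the active clusters of positive level, define for active $B$
$$u_B=\sum_{A\text{ strict ancestor of }B}z_A|_B,\qquad\zeta=\sum_A\|z_A\|_F^2. \tag{6}$$

**Lemma 3.** *Each active $B$ has a space $V_B$ of flows on $\mathcal E(B)$, computable from the hierarchy and of dimension at most $q\theta^{-C}$, such that for all choices of the $z_A$ and every level $\ell$,*
$$\sum_{B\in\mathcal P_\ell\text{ active}}\|u_B\|_F^2\le\zeta,\qquad\sum_{B\in\mathcal P_\ell\text{ active}}\operatorname{dist}_F(u_B,V_B^k)^2\le\eta^2\zeta.$$

*Proof.* The $u_B$ of level $\ell$ are restrictions, to disjoint sets of links, of the sum of all $z_A$ above that level. Orthogonality in (5) gives the first bound.

Include in $V_B$ the spaces $W_A|_B$ of the ancestors up to level $\ell+q$. For the root this gives $V_{\mathcal V}=\{0\}$. If $\ell+q\ge h$, then $u_B\in V_B^k$ and we are done.

Otherwise, apply Lemma 2 to the radii $r_\ell,8r_\ell,\dots,8^{q/6-1}r_\ell$ around $v_B$, with a constant $\tau$. Among the flows harmonic in $\mathcal N(v_B,2^{q/2}r_\ell)$, we obtain a subspace of codimension at most $q\tau^{-C}$ on which restriction to $B$ has norm at most $\tau^{q/6}$. Add to $V_B$ the restriction of its orthogonal complement.

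Let $A$ be the ancestor of $B$ of level $\ell+q$. The columns of $u_A$ are harmonic in $A$, which contains the above ball because $B$ is active. Hence
$$\operatorname{dist}_F(u_B,V_B^k)\le\tau^{q/6}\|u_A\|_F.$$
Each $A$ has at most $C_0^q$ descendants of level $\ell$. With $\tau=(2C_0)^{-3}$, the squared distances sum to at most $2^{-q}\zeta\le\eta^2\zeta$. □

## 5 Distributed Solution

### 5.1 Off-line phase

The leaves and the frozen children of active clusters partition $\mathcal V$. Call them *terminal* clusters. The set $S$ of *stationary agents* consists of the agents in frozen clusters and those within $K$ hops of a terminal cluster other than their own. An agent is *exposed* if it is within $\delta^{-K}$ hops of $S$.

If $v$ is exposed, then $\mathcal N(v,\delta^{-K}+K)$ is split by $\mathcal P_0$ or meets a frozen cluster of some level $\ell$. In the second case, $\mathcal N(v,3\cdot2^{q/2}r_\ell)$ is split by $\mathcal P_{\ell+q}$. By (4),
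$$\Pr[v\text{ is exposed}]\le C\delta+Ch2^{-q/2}\le C\delta.$$

Let $X$ be the block-diagonal matrix whose blocks are $Q$ and the diagonal indicator of the exposed agents. It is a projection, and $\mathbb EX\preceq C\delta I$ by Theorem 2.

We use the matrix Chernoff bound [22, Thm. 1.1]: independent $p\times p$ matrices $0\preceq X_i\preceq I$ with $\sum_i\mathbb EX_i\preceq\mu I$ satisfy $\Pr[\|\sum_iX_i\|\ge6\mu]\le p\,2^{-6\mu}$. Thus $n=\lceil\delta^{-1}\log N\rceil$ independent hierarchies satisfy
$$\frac1n\sum_{i=1}^nX_i\preceq C\delta I \tag{7}$$
with probability at least $1/2$. The off-line procedure resamples until (7) holds. All $n$ hierarchies use the same root leader.

Next, in each space $V_B^k$ and $W_A^k$, fix a finite *grid* that approximates every element $z$ with $\|z\|_F\le N$ to within
$$\eta\,(\|z\|_F+1/N). \tag{8}$$
In dimension $p$, one cubic grid for each dyadic scale between $1/N$ and $2N$ suffices. This gives at most $(Cp/\eta)^p\log N$ points.

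### 5.2 Plans and certificates

Fix one hierarchy. A *plan* consists of:

- a grid point $s_B\in V_B^k$, called the *state*, for each active cluster $B$;
- a grid point $z_A\in W_A^k$ for each active cluster $A$ of positive level;
- actions $x_v\in\mathcal U_v^\delta$ that vanish on $S$ and are allowed for every pair inside a leaf.

For active $A$ of positive level, let $F_A$ consist of the links in $\mathcal E(A)$ that are not inside an active child. Put $F=\bigcup_AF_A$. The sets $F_A$, together with the sets $\mathcal E(B)$ of the leaves, partition $\mathcal E$.

Let $L_B(x)$ be the Laplacian of the interacting pairs inside $B$. Define the quadratic form
$$\Psi_x(j)=\sum_{B\text{ leaf}}\operatorname{div}(j|_B)^\top L_B(x)^\dagger\operatorname{div}(j|_B)+K\sum_{e\in F}j_e^2 .$$
For a matrix $Y$ of $k$ flows, let $\Psi_x[Y]$ be the symmetric matrix with $\xi^\top\Psi_x[Y]\xi=\Psi_x(Y\xi)$.

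The plan defines such a matrix $Y$, equal to $J^0+s_A+z_A$ on $F_A$ and to $J^0+s_B$ inside a leaf $B$. For an active child $B$ of $A$, define the *mismatch*
$$m_B=(s_A+z_A)|_B-s_B.$$
The *certificate* of the plan is
$$M=\Psi_x[Y]+\frac1\eta\sum_B\|m_B\|_F^2\,I. \tag{9}$$

This is a sum of positive semidefinite *local terms*, one for each active cluster. The term of a leaf $B$ depends only on $s_B$ and the actions in $B$. The term of any other active $A$ collects the links in $F_A$ and the mismatches of its children. It depends only on $s_A$, $z_A$ and the children's states, and is tabulated off-line.

Partial sums are rounded as follows. Given $M'\succeq0$ with $\operatorname{tr}M'\le N$, let $t$ be the least power of two that is at least $\max\{\operatorname{tr}M',1/N\}$. Round the entries symmetrically to multiples of $\eta t/k^2$ and add $(\eta t/k)I$. The result $\lceil M'\rceil$ takes at most $(Ck^2/\eta)^{k^2}\log N$ values, and
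$$M'\preceq\lceil M'\rceil,\qquad\operatorname{tr}\lceil M'\rceil\le\operatorname{tr}M'+4\eta(\operatorname{tr}M'+1/N). \tag{10}$$

**Algorithm 1** *(Two-sweep $\lambda_2$ maximization).* Steps 1–3 run on all $n$ hierarchies in parallel, from the leaves upward.

1. The leader of each leaf enumerates its states and admissible actions. For each choice it records the state, the rounded local term and the cost.
2. The leader of each other active cluster $A$ enumerates $s_A$, $z_A$ and one record from each active child. It adds its local term to the children's matrices and rounds the sum. It records $s_A$, this matrix and the total cost.
3. In both steps, matrices of trace greater than $N$ are discarded before rounding. For each pair of state and rounded matrix, the leader keeps the cheapest record and remembers how it arose. It sends this table to the parent's leader.
4. Among all root records of cost at most $\beta$, the root leader selects one whose matrix has least norm.
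5. The choices behind that record are passed down its hierarchy. Agents in leaves apply their actions, and all other agents stay at rest.

## 6 Properties of the Distributed Solution

We establish two properties.

- **(C1)** Every plan within budget is feasible, and its certificate bounds $R(x)$.
- **(C2)** Some plan within budget has a nearly optimal certificate.

**Theorem 3** *(C1).* *The actions of a plan of cost at most $\beta$ are feasible for (1), and $R(x)\preceq(1+K\delta)M$.*

*Proof.* Pairs inside a leaf are allowed by definition. Every other interacting pair has both agents in $S$, and $(0,0)$ is allowed. So $x$ is feasible.

Thomson's principle and Assumption 2 give, for every flow $j$,
$$(\operatorname{div}j)^\top L(x)^\dagger(\operatorname{div}j)\le\Psi_x(j)\le K\|j\|^2. \tag{11}$$
For the left inequality, replace $j$ inside each leaf $B$ by the electrical flow of $L_B(x)$ with the same divergence.

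Put $\tilde J=J^0+\sum_Az_A$. Each $z_A$ consists of circulations, so $\operatorname{div}\tilde J=b$. Telescoping along the active clusters that contain a given link shows that $\tilde J-Y=\sum_Bm_B$. Each link occurs in at most $h$ of these terms, so
$$\|\tilde J-Y\|_F^2\le h\sum_B\|m_B\|_F^2.$$
By (11) and Young's inequality,
$$R(x)\preceq\Psi_x[\tilde J]\preceq(1+K\delta)\Psi_x[Y]+\Big(1+\frac1{K\delta}\Big)Kh\sum_B\|m_B\|_F^2\,I=(1+K\delta)M.\qquad□$$

**Theorem 4** *(C2).* *For every feasible $y$, one of the stored hierarchies has a plan of cost at most $\beta$ with $\|M\|\le\|R(y)\|+C\alpha$.*

*Proof. Step 1: choosing the hierarchy.* Consider the $k$ electrical flows of $L(y)$ on $\mathcal E^+$ with divergences $b$. Let $\mu_e$ be their total energy on the pair $e$, so that
$$\sum_e\mu_e=\operatorname{tr}R(y)\le Kk.$$
Routing each pair along its backbone path gives a matrix $J$ with $\operatorname{div}J=b$ and $\|J\|_F^2\le Ck$.

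Call a pair exposed if one of its agents is exposed. Neither $J$ nor $\mu$ depends on the hierarchy. By (7), some stored hierarchy therefore satisfies
$$\|QJ\|_F^2+\sum_{e\text{ exposed}}\mu_e\le C\delta k=C\alpha^2. \tag{12}$$
Fix this hierarchy, and let $x$ be given by Assumption 3 for $y$ and $S$.

*Step 2: the effect of stopping agents.* Split $J=J^{\rm ex}+J^{\rm in}$ into the contributions of exposed and unexposed pairs. By (12), $\|J^{\rm ex}\|_F\le C\alpha$.

An unexposed pair lies, together with its path, inside one leaf. Hence $J^{\rm in}$ vanishes on $F$. Let $L^{\rm in}_B(y)$ be the Laplacian of the unexposed pairs in a leaf $B$. Their weights decrease by at most $\delta$ when $y$ is replaced by $x$, and their paths use links of $B$ with weight at least $1/K$. Thus
$$L^{\rm in}_B(y)\preceq(1+C\delta)L_B(x).$$
Thomson's principle in each leaf gives $\Psi_x[J^{\rm in}]\preceq(1+C\delta)R(y)$.

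Put $J'=J-QJ$, so that $\|J'-J^{\rm in}\|_F\le C\alpha$. Since $\sqrt{\Psi_x}$ is a seminorm bounded by $\sqrt K\|\cdot\|$, and $\|R(y)\|\le K$,
$$\|\Psi_x[J']\|\le\|R(y)\|+C\alpha. \tag{13}$$

*Step 3: ideal coefficients.* In the decomposition (5), the gradient part of $J'$ is $J^0$, and its component $z_A^*$ in $H_A^k$ lies in $W_A^k$. Define
$$Y^*=J^0+\sum_{A\text{ active, of positive level}}z^*_A.$$
Then $J'-Y^*$ consists of circulations inside terminal clusters. Inside a leaf, these do not affect $\Psi_x$. Inside a frozen terminal cluster $B$, the columns of $Y^*$ are orthogonal to $Z_B$, so removing the circulations can only decrease $\Psi_x$. Hence
$$\Psi_x[Y^*]\preceq\Psi_x[J']. \tag{14}$$

*Step 4: rounding to the grids.* Define $u_B^*$ and $\zeta$ from the $z_A^*$ by (6). Then $\zeta\le\|J\|_F^2\le Ck\le N$. Let $z_A$ be the grid point nearest to $z_A^*$. Let $s_B$ be the grid point nearest to the projection of $u_B^*$ onto $V_B^k$.

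Each level has at most $N$ clusters, so Lemma 3 and (8) give
$$\sum_A\|z_A-z_A^*\|_F^2+\sum_B\|s_B-u_B^*\|_F^2\le Ch\eta^2k.$$
The ideal values satisfy $(u_A^*+z_A^*)|_B=u_B^*$ for each active child $B$ of $A$. Consequently, both $\sum_B\|m_B\|_F^2$ and $\|Y-Y^*\|_F^2$ are at most $Ch\eta^2k$.

The penalty in (9) therefore has norm at most $Ch\eta k=C\alpha^2$, and $\|Y-Y^*\|_F\le C\alpha$. Together with (13) and (14), this proves the claim. □

We can now prove the approximation guarantee of Theorem 1. Let $\hat M$ be the matrix obtained from a plan by rounding at every active cluster. Applying (10) level by level gives
$$M\preceq\hat M,\qquad\operatorname{tr}\hat M+1\le(1+4\eta)^{h+1}(\operatorname{tr}M+1).$$
For the plan of Theorem 4, all traces are at most $Ck\le N$, so nothing is discarded. For this plan,
$$\|\hat M-M\|\le\operatorname{tr}(\hat M-M)\le C\delta k=C\alpha^2.$$

By induction on the level, the root table contains a record with this matrix $\hat M$ and no greater cost. Conversely, every root record comes from a plan. The output $x$ is therefore feasible, and Theorems 3 and 4 give
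$$\|R(x)\|\le\|R(y)\|+C\alpha\qquad\text{for every feasible }y.$$
By Lemma 1,
$$\frac\lambda{\lambda_2(L(x))}\le\frac\lambda{\lambda_2(L(y))}+C\alpha\le(1+C\alpha)\frac\lambda{\lambda_2(L(y))}.$$
With $\alpha=c\varepsilon$, this yields $\lambda_2(L(x))\ge(1-\varepsilon)\lambda_2^*$.

## 7 The Communication Load

**Theorem 5.** *The off-line phase and Algorithm 1 satisfy the resource bounds of Theorem 1.*

*Proof.* We have $k,\theta^{-1}\le\varepsilon^{-C}$ and $h\le C\log N$. Hence $q$ and $\log(1/\eta)$ are at most $C(\log\log N+\log(1/\varepsilon))$. By Theorem 2 and Lemma 3, each grid lives in dimension at most $\varepsilon^{-C}q$. Every grid and every table thus has size at most $\exp(\varepsilon^{-C}(\log\log N)^2)$.

Combining the tables of at most $C_0$ children only changes the constant. A leaf contains at most $\varepsilon^{-C}$ agents, so it has at most $\exp(\varepsilon^{-C})$ action profiles.

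Messages follow shortest backbone paths. If an agent $v$ relays a message for an active cluster $B$ of level $\ell$, then
$$d(v,v_B)\le r_{\ell+1}\le2^{q/2}r_\ell.$$
Since $B$ is not frozen, its ancestor of level $\min\{\ell+q,h\}$ contains $v$. So $v$ serves at most $C_0^q$ clusters per level, and at most $n(h+1)C_0^q$ in total. This factor is absorbed in $\Gamma$.

The two sweeps take $O(\sum_\ell r_\ell)=O(D)$ rounds. Off-line, the spaces $W_A$ and $V_B$ are obtained by linear algebra from the explicit conditions of Lemma 2. Condition (7) is checked by an eigenvalue computation, and at most two attempts are needed in expectation. □

This completes the proof of Theorem 1.

**Remark 1.** The stored data do not involve positions, dynamics, weights or costs. They can be reused at every step at which the backbone is unchanged and Assumptions 2 and 3 hold.

## 8 Limits of the Guarantee

**Theorem 6.**

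*(a) For every $\gamma\in(0,1)$ there are a constant $K$ and a weight function for which it is NP-hard to find a feasible $x$ with $\lambda_2(L(x))\ge\gamma\lambda_2^*$. This holds for robots in $\mathbb R^3$ with a backbone of bounded degree that satisfy the hypotheses of Proposition 1, but not necessarily Assumption 1.*

*(b) For some $K$, no algorithm polynomial in both $N$ and $1/\varepsilon$ attains the ratio $1-\varepsilon$ on all problems (1) satisfying Assumptions 1–3, unless P = NP.*

The proof is in Appendix B.

## 9 Conclusions

For networks that preserve a doubling–Poincaré backbone, interact over a bounded range and can be stopped locally, non-convexity does not prevent scalable connectivity maximization. Two sweeps with subpolynomial effort per agent come within any fixed tolerance of the global optimum.

The guarantee concerns one planning step. We do not claim optimality of a closed-loop trajectory, and the margins of Proposition 1 must hold anew at each step. The constants are large, so the algorithm is not yet a practical controller. Open issues include a distributed off-line phase, steps that may break the backbone, and whether Assumption 1 can be removed for robots in the plane.

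## Appendix A: Proof of Proposition 1

Here constants may also depend on $s$, $\sigma$, $\rho_2$, $a$ and the Lipschitz constant of $f_w$. Assumption 2 is immediate.

Write each pair constraint as $g\ge0$. For feasible $y$ and $t\in[0,1]$ we claim that
$$g(ty)\ge(1-t)\sigma.$$
For (b) and the backbone constraint, this follows from concavity. For (a), it follows from $\|y_{uv}\|\le2s$ and the identity
$$g(ty)=(1-t)g(0)+tg(y)-t(1-t)\|y_{uv}\|^2.$$

Put $\kappa=c\delta$, and let $\mathcal U_v^\delta$ be a $\kappa^2$-net of $\mathcal U_v$ containing $0$, of size at most $C\kappa^{-6}$. Given $y$ and $S$, define
$$t_v=\min\{1-\kappa,\ \kappa^2d(v,S)\},$$
and let $x_v$ be a net point nearest to $t_vy_v$. Then $x=0$ on $S$.

For an interacting pair, $(x_u,x_v)$ is within $C\kappa^2$ of $t_u(y_u,y_v)$. Hence $g(x)\ge\kappa\sigma-C\kappa^2\ge0$. If both agents are more than $\kappa^{-2}$ hops from $S$, their actions differ from those of $y$ by at most $C\kappa$, so their weight changes by at most $\delta$. Enlarging $K$ gives Assumption 3. □

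## Appendix B: Proof of Theorem 6

Constants in this appendix are absolute.

**(a)** Satisfiability is NP-complete for formulas with at most three literals per clause and at most two occurrences of each literal [21]. Take such a formula, of size $m$.

Let $f_w$ be smooth and nonincreasing, equal to $1$ on $[0,1.07]$, equal to $a$ on $[1.25,1.5]$, and zero beyond $\rho_2=1.6$. Put $\rho_1=0.1$ and $\rho_b=1.5$. There is one mobile agent per variable. All other agents are immobile and lie on $\mathbb Z^3$. Two immobile agents are therefore linked, with weight one, exactly when they are lattice neighbors.

*Variables.* In local coordinates, the mobile agent rests at $(0,0,-\tfrac12)$ and may move by $(t,t,0)$ with $|t|\le0.1$. Place a *ground tip* at $(0,0,-1)$. Place one *clause tip* per occurrence of the variable: at $(1,0,0)$ or $(0,1,0)$ for positive occurrences, and at $(-1,0,0)$ or $(0,-1,0)$ for negative ones. No other agent is within reach of the mobile agent.

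The ground link always has weight one. The squared distance is $1.25-2t+2t^2$ to positive tips and $1.25+2t+2t^2$ to negative tips. Thus $t=0.1$ gives weight one to the positive tips, while every $t\ge0$ gives weight $a$ to the negative tips. The symmetric statements hold for $t\le0$.

*Clauses.* Join each tip, by a lattice path of bounded length, to a corner of its own lattice cube of side $\Lambda$. Use the four upper octants for the clause tips and a lower octant for the ground tip. Connect the cubes of each clause by tubes made of such cubes, and do the same for all ground cubes.

In three dimensions the resulting *parts* can be routed without further contacts, using at most $p=\operatorname{poly}(m)$ cubes each. Pad them so that each part has between $\nu$ and $2\nu$ agents, for some $\nu\ge\Lambda^3$. Count the mobile agents in the ground part, and take $\Lambda=Cmp^2$. The backbone consists of all links present at rest. The hypotheses of Proposition 1 hold, and the construction has polynomial size.

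*Unsatisfiable formulas.* Read an assignment from the signs of the displacements. Some clause is false, so its part is attached by total weight at most $3a$. The indicator function of that part gives $\lambda_2\le6a/\nu$.

*Satisfiable formulas.* Choose $t=\pm0.1$ according to a satisfying assignment, and let $f$ have energy $f^\top L(x)f=1$. Denote by $\mathcal D_P$ its energy in a part $P$. The Poincaré inequalities of adjacent cubes give
$$\sum_{v\in P}(f_v-\bar f_P)^2\le Cp^2\Lambda^2\mathcal D_P.$$
In particular, the squared difference between $\bar f_P$ and the mean on any cube of $P$ is at most $Cp^2/\Lambda$.

In a cube with energy $\mathcal D$, the means on the corner subcubes of sides $2^i$ and $2^{i+1}$ differ by at most $C2^{-i/2}\sqrt{\mathcal D}$. Summing over $i$, the squared difference between a tip's value and its cube's mean is at most $C$ times the energy in that cube and its path.

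Every clause part is joined to a ground tip by two links of weight one, and each ground tip is used at most twice. Hence
$$\sum_P(\bar f_P-\bar f_{\rm ground})^2\le C(1+mp^2/\Lambda)\le C.$$
It follows that
$$\sum_v(f_v-\bar f_{\rm ground})^2\le C(p^2\Lambda^2+\nu)\le C\nu,$$
so $\lambda_2^*\ge c/\nu$. For $a<c\gamma/6$, a $\gamma$-approximation decides satisfiability.

**(b)** Maximum independent set is NP-hard on cubic graphs. Subdividing an edge twice raises the independence number by one.

Draw a cubic graph in a lattice cube of polynomial side $p$, with its edges as internally disjoint paths of length at least two. Omit one interior point of a path where necessary, so that every edge is subdivided an even number of times. Adjacent vertices of the resulting graph $\mathcal H$ are at most two hops apart.

Place this drawing at the center of a $2\Lambda\times\Lambda\times\Lambda$ box with unit weights, where $\Lambda=Cp^3$. This box is the backbone. Each vertex of $\mathcal H$ may add $\omega=\Lambda^{-8}$ to the weight of its forward link in the long direction. Vertices adjacent in $\mathcal H$ may not both do so. Assumptions 1–3 hold.

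The eigenvalue $\lambda=\Theta(\Lambda^{-2})$ is simple and is separated from the others by $\Theta(\Lambda^{-2})$. Its unit eigenvector is a cosine in the long direction. On the modifiable links, its squared gradient is $g(1+O(p^2/\Lambda^2))$, with $g=\Theta(\Lambda^{-5})$. By second-order perturbation bounds, selecting an independent set of size $i\le Cp^3$ gives
$$\lambda_2=\lambda+\omega g\,i\,\big(1+O(p^2/\Lambda^2)\big)+O(\omega^2\Lambda^2)=\lambda+\omega g\,\big(i+O(1/p)\big).$$
For large $p$, a $(1-c\Lambda^{-11})$-approximation therefore yields a maximum independent set. □
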